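# Convergence of Proximal Bilinear ADMM for Mixed Poisson-Gaussian Image Restoration with Arbitrary Penalties under a Step Size Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal bilinear constraint ADMM (PBCA) of Chen, Tang, Zhang and Zeng solves the total variation infimal convolution model by closed-form updates. Its known analysis gives stationarity of limit points, and requires a smooth regularizer, large penalties, and an assumed lower bound on an auxiliary iterate. We remove these three requirements for nonnegative blur matrices without zero rows. For every finite convex regularizer and all positive penalties, the whole sequence converges to a global minimizer if the step size satisfies an explicit bound. The original step size rule suffices when the first penalty is below an explicit threshold. For Lipschitz regularizers, including total variation, the step size can be chosen independently of the positivity cutoff in the model. Under the same conditions we prove an ergodic $O(1/N)$ rate, and R-linear convergence for anisotropic total variation and Huber total variation.

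*Mathematics subject classification:* 65K10, 68U10, 90C25.

*Key words:* Image restoration, Mixed Poisson-Gaussian noise, ADMM, Bilinear constraint, Linear convergence.

## 1. Introduction

Images recorded at low light levels contain both Poisson counting noise and Gaussian read-out noise. The total variation infimal convolution (TV-IC) model of Lanza *et al.* [7] and Calatroni *et al.* [2] treats the two together, using a latent image that is linked to the blurred unknown by a Kullback-Leibler divergence. The model is convex, but its fidelity term leads to a transcendental equation at every pixel. The primal-dual methods in [7, 13] and the recent plug-and-play method of Qin *et al.* [9] solve such equations by inner Newton iterations.

Zhang *et al.* [15] avoided these iterations by introducing a ratio variable $w$ through a bilinear constraint and applying the alternating direction method of multipliers (ADMM). Chen *et al.* [4] added a proximal term and obtained the PBCA algorithm, which handles deblurring without any inner loop. Both analyses rest on descent of the augmented Lagrangian. They assume $w^k\ge c>0$ along the run and need a penalty larger than a multiple of $1/(\epsilon c^2)$, where $\epsilon$ is a small positivity cutoff. Since $c$ depends on the run, and hence on the penalty, this condition cannot be checked in advance. For the fully split schemes, the regularizer must also be smoothed. General results on multiaffine ADMM, such as those of Gao *et al.* [6] and Chao *et al.* [3], likewise use large penalties. They also need a smooth block that enters the constraints linearly and satisfies a range condition, which PBCA does not have.

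In this paper we analyze PBCA without changing its updates. We assume that the regularizer is finite and convex, and that the blur matrix is nonnegative with no zero row. Theorem 3.1 proves convergence of the whole sequence to a global minimizer in each of the following situations.

- The penalties are arbitrary, and the step size satisfies an explicit bound that depends on $\epsilon$ but not on the observed image or the starting point.
- The first penalty is below an explicit threshold independent of $\epsilon$, and the step size satisfies the original rule of [4].
- The regularizer is Lipschitz, the penalties are arbitrary, and the step size is below a bound independent of $\epsilon$.

In these cases the lower bound on $w^k$ is a conclusion. All three include the unsmoothed method PBCA+TV, which was tested in [4] without a guarantee. Our conclusions, including the rates, also hold under the hypotheses of [4, Theorem 3.1].

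The proof starts from the standard energy for convex proximal ADMM; see [5]. Absorbing a Gauss-Seidel error by strong convexity and a small penalty is known for three-block ADMM with linear constraints [1, 8]. Tracking an inner problem with one step per iteration appears in [12], and our linear rate uses Robinson's error bound [10] in the manner of [14]. The new ingredients are a pixelwise dissipation inequality for the bilinear updates, which needs only an *upper* bound on $w^k$, and a priori estimates that supply this bound.

Section 2 recalls the model and the algorithm, and Section 3 contains the analysis. Section 4 discusses the parameter conditions and their limitations, and Section 5 concludes.

## 2. Review of the TV-IC Model and PBCA Algorithm

Products, quotients and logarithms of vectors are componentwise. We write $t^\pm=\max(\pm t,0)$ and $N_C$ for the normal cone of a convex set $C$. For a matrix, $\|\cdot\|$ is the spectral norm, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums.

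### 2.1. Review of the TV-IC model

Let $f\in\mathbb R^n$, $H\in\mathbb R^{n\times n}$, $L\in\mathbb R^{p\times n}$ and $\lambda_1,\lambda_2,M,\epsilon>0$. With $U=[0,M]^n$ and $V=[\epsilon,\infty)^n$, the model is
$$
\min_{u\in U,\,v\in V}F(u,v)=\Phi(Hu,v)+\varphi(Lu), \tag{2.1}
$$
where
$$
\Phi(s,v)=\frac{\lambda_1}{2}\|f-v\|^2+\lambda_2\sum_i\Big(s_i-v_i-v_i\ln\frac{s_i}{v_i}\Big)
$$
for $s>0$, and $\Phi=+\infty$ otherwise. The function $\Phi$ is jointly convex. We denote the optimal value by $F^*$.

We call $\xi=(u,v,w,y,d_1,d_2)$, with $w>0$, a *KKT point* if
$$
\begin{gathered}
Hu=v\cdot w,\qquad Lu=y,\qquad d_1=\lambda_2(1-1/w),\qquad d_2\in\partial\varphi(y),\\
-H^\top d_1-L^\top d_2\in N_U(u),\qquad \lambda_1(f-v)+\lambda_2\ln w\in N_V(v).
\end{gathered} \tag{2.2}
$$
For finite convex $\varphi$, these are the necessary and sufficient optimality conditions of (2.1).

### 2.2. Review of the PBCA algorithm

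The augmented Lagrangian used in [4] is
$$
\begin{aligned}
\mathcal L(\xi)={}&\Phi(v\cdot w,v)+\varphi(y)+\langle d_1,Hu-v\cdot w\rangle+\langle d_2,Lu-y\rangle\\
&+\frac{\rho_1}{2}\|Hu-v\cdot w\|^2+\frac{\rho_2}{2}\|Lu-y\|^2,\qquad u\in U,\ v\in V.
\end{aligned}
$$
PBCA minimizes it block by block. The $u$-subproblem contains the extra term $\frac12\|u-u^k\|_P^2$, where $P=\alpha^{-1}I-\rho_1H^\top H-\rho_2L^\top L$. This matrix is positive definite under the step size rule
$$
\alpha(\rho_1\|H\|^2+\rho_2\|L\|^2)<1. \tag{2.3}
$$

**Algorithm 2.1 (PBCA [4]).** Choose $\alpha,\rho_1,\rho_2>0$ and any $\xi^0$ with $w^0>0$. With $s^k=v^k\cdot w^k$, iterate
$$
\begin{aligned}
g^k&=H^\top\big(d_1^k+\rho_1(Hu^k-s^k)\big)+L^\top\big(d_2^k+\rho_2(Lu^k-y^k)\big),\\
u^{k+1}&=\operatorname{proj}_U(u^k-\alpha g^k),\\
v^{k+1}&=\max\Big(\epsilon,\ \frac{\lambda_1f+\lambda_2\ln w^k+\rho_1w^k\cdot Hu^{k+1}}{\lambda_1+\rho_1(w^k)^2}\Big),\\
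w^{k+1}&=\text{the positive root of }\ \rho_1v^{k+1}\cdot w^2+(\lambda_2-d_1^k-\rho_1Hu^{k+1})\cdot w=\lambda_2,\\
y^{k+1}&=\operatorname{prox}_{\varphi/\rho_2}(Lu^{k+1}+d_2^k/\rho_2),\\
d_1^{k+1}&=d_1^k+\rho_1(Hu^{k+1}-s^{k+1}),\qquad d_2^{k+1}=d_2^k+\rho_2(Lu^{k+1}-y^{k+1}).
\end{aligned}
$$

The last three lines give
$$
d_1^k=\lambda_2(1-1/w^k),\qquad d_2^k\in\partial\varphi(y^k)\qquad(k\ge1). \tag{2.4}
$$
The first identity is [4, Lemma 3.1]. The known convergence result is the following.

**Theorem 2.1** ([4, Lemma 3.4 and Theorem 3.1]). *Let $\ker H\cap\ker L=\{0\}$, and let $\varphi$ be convex and coercive with $L_\varphi$-Lipschitz gradient. Suppose that $w_i^k\ge c>0$ for all $i,k$, that (2.3) holds, and that*
$$
\rho_1>\max\{\sqrt2\lambda_2/(\epsilon c^2),1\},\qquad \rho_2>\sqrt2L_\varphi .
$$
*Then $\{\xi^k\}$ is bounded, $\xi^{k+1}-\xi^k\to0$, and all limit points are stationary for $\mathcal L$. Moreover, $\mathcal L(\xi^k)-\mathcal L(\xi^{k+1})\ge c'\|w^{k+1}-w^k\|^2$ for some $c'>0$ and all $k\ge1$.*

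## 3. Convergence Analysis and Main Result

**Assumption 3.1.** *The function $\varphi:\mathbb R^p\to\mathbb R$ is convex. The matrix $H$ has nonnegative entries and no zero row.*

**Remark 3.1.** The condition on $H$ reflects the role of $Hu$ as a Poisson intensity. It makes $F$ finite at $u=(M,\dots,M)$. Since $F$ is lower semicontinuous and coercive on $U\times V$, a minimizer exists, and so does a KKT point.

Assumption 3.1 is in force from now on. Put $f_{\min}=\min_if_i$ and
$$
\bar M=M\|H\|_\infty,\qquad W_0=e^{-\lambda_1f_{\min}/\lambda_2}+\frac{\lambda_1}{\lambda_2}\bar M,\qquad
\Theta(\kappa)=\begin{cases}1,&\kappa<2,\\ 1+\kappa^4/16,&\kappa\ge2.\end{cases}
$$
We also set
$$
h=\min_i\max_jH_{ij}>0,\qquad \Lambda=\sup\{\|L^\top d\|_\infty:\ d\in\partial\varphi(y),\ y\in\mathbb R^p\}.
$$
The number $\Lambda$ is finite when $\varphi$ is Lipschitz.

To simplify the formulas, multiply $u,v,y,f,M,\epsilon$ by $\lambda_1/\lambda_2$, divide $d_1,d_2$ by $\lambda_2$, and replace $(\rho_1,\rho_2,\alpha)$ by $(\rho_1/\lambda_1,\rho_2/\lambda_1,\lambda_1\alpha)$. Replace $\varphi$ by $\lambda_1\lambda_2^{-2}\varphi(\lambda_2\,\cdot/\lambda_1)$. This leaves $w^k$ unchanged, multiplies $F$ and $\mathcal L$ by a constant, and produces the same algorithm with $\lambda_1=\lambda_2=1$. **We use this normalization in all lemmas and proofs.** Theorem 3.1 is stated in the original variables.

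The analysis has three steps.

**Step 1.** The convex ADMM energy decreases up to the squared defect in the optimality condition for $v$.

**Step 2.** If $w^k$ is bounded above, the accumulated defect is controlled by the dissipation in Step 1.

**Step 3.** The iterates $w^k$ satisfy a priori upper bounds.

We need one external fact.

**Lemma 3.1** (Robinson [10]). *Let $\mathcal T$ be a multifunction between Euclidean spaces whose graph is a finite union of polyhedra, with $\mathcal T^{-1}(0)\neq\emptyset$. There are $C,\eta>0$ such that $\operatorname{dist}(x,\mathcal T^{-1}(0))\le C\|r\|$ whenever $r\in\mathcal T(x)$ and $\|r\|\le\eta$.*

### 3.1. The energy inequality

For $k\ge1$, define the defect $e^k$ by
$$
e_i^k=\operatorname{dist}\big(f_i+\ln w_i^k-v_i^k,\ N_{[\epsilon,\infty)}(v_i^k)\big).
$$
The $u$-update provides $\nu^{k+1}\in N_U(u^{k+1})$ such that
$$
\begin{aligned}
0={}&\nu^{k+1}+H^\top\big(d_1^k+\rho_1(Hu^{k+1}-s^k)\big)\\
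&+L^\top\big(d_2^k+\rho_2(Lu^{k+1}-y^k)\big)+P(u^{k+1}-u^k).
\end{aligned} \tag{3.1}
$$
For a KKT point $\xi^*$, write $s^*=Hu^*$ and $\nu^*=-H^\top d_1^*-L^\top d_2^*$, and set
$$
\begin{aligned}
E_k={}&\|u^k-u^*\|_P^2+\rho_1\|s^k-s^*\|^2+\rho_2\|y^k-y^*\|^2
+\tfrac1{\rho_1}\|d_1^k-d_1^*\|^2+\tfrac1{\rho_2}\|d_2^k-d_2^*\|^2,\\
D_k={}&\|u^{k+1}-u^k\|_P^2+\rho_1\|Hu^{k+1}-s^k\|^2+\rho_2\|Lu^{k+1}-y^k\|^2,\\
\Gamma_k={}&\langle\nu^k-\nu^*,u^k-u^*\rangle+\langle d_2^k-d_2^*,y^k-y^*\rangle\\
&+\sum_i\Big[\big(|v_i^k-v_i^*|-\tfrac12e_i^k\big)^2+\epsilon\frac{(w_i^k-w_i^*)^2}{w_i^kw_i^*}\Big].
\end{aligned}
$$
Under (2.3), every term in these expressions is nonnegative.

**Lemma 3.2.** *For every KKT point and every $k\ge1$,*
$$
E_{k+1}-E_k+D_k+2\Gamma_{k+1}\le\tfrac12\|e^{k+1}\|^2. \tag{3.2}
$$

*Proof.* Expanding the squares and using the update of $d_1$ gives
$$
\begin{aligned}
&2\langle d_1^k-d_1^*+\rho_1(Hu^{k+1}-s^k),\,Hu^{k+1}-s^*\rangle\\
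&\quad=2\langle d_1^{k+1}-d_1^*,s^{k+1}-s^*\rangle+\rho_1\|Hu^{k+1}-s^k\|^2\\
&\qquad+\rho_1\big(\|s^{k+1}-s^*\|^2-\|s^k-s^*\|^2\big)+\tfrac1{\rho_1}\big(\|d_1^{k+1}-d_1^*\|^2-\|d_1^k-d_1^*\|^2\big).
\end{aligned}
$$
The same identity holds with $(L,y,d_2,\rho_2)$ in place of $(H,s,d_1,\rho_1)$. Subtract $\nu^*+H^\top d_1^*+L^\top d_2^*=0$ from (3.1) and pair with $2(u^{k+1}-u^*)$. Omitting the superscript $k+1$, we obtain
$$
E_{k+1}-E_k+D_k+2\langle\nu-\nu^*,u-u^*\rangle+2\langle d_2-d_2^*,y-y^*\rangle+2\langle d_1-d_1^*,s-s^*\rangle=0 .
$$
Let $t=w_i/w_i^*$. By (2.4), the $i$th term of the last inner product equals
$$
(t-1)v_i-(1-1/t)v_i^*=(v_i-v_i^*)\ln t+v_i(t-1-\ln t)+v_i^*(1/t-1+\ln t).
$$
The last two summands total at least $\epsilon(t-1)^2/t$. By (2.2), the definition of $e_i$, and monotonicity of the normal cone,
$$
(v_i-v_i^*)\ln t\ge(v_i-v_i^*)^2-e_i|v_i-v_i^*|=\big(|v_i-v_i^*|-\tfrac12e_i\big)^2-\tfrac14e_i^2 .
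$$
Summing over $i$ proves (3.2). □

### 3.2. Control of the defect

Fix a pixel $i$ and write $\rho=\rho_1$. For $k\ge1$ we use the scalar notation
$$
x_k=v_i^k,\quad w_k=w_i^k,\quad e_k=e_i^k,\quad z_k=(Hu^k)_i\in[0,\bar M],\quad a_k=f_i+\ln w_k,
$$
$$
\sigma_k=z_k-x_kw_k,\quad q_k=z_{k+1}-x_kw_k,\quad b_k=z_{k+1}-x_{k+1}w_k,\quad B_k=\rho w_kb_k .
$$
Within a single step we drop the index $k$ and mark the index $k+1$ by a prime. Thus $q-\sigma=z'-z$ and $w(x'-x)=q-b$. The $v$-update gives
$$
x'=\max(\epsilon,a+B),\qquad b=\min\Big(z'-\epsilon w,\ \frac{z'-wa}{1+\rho w^2}\Big), \tag{3.3}
$$
and (2.4) with the multiplier update gives
$$
\frac1w-\frac1{w'}=\rho\sigma',\qquad b=\sigma'+x'(w'-w)=\sigma'(1+\rho x'ww'). \tag{3.4}
$$
Hence $b$, $\sigma'$ and $w'-w$ have the same sign, and $|b|\ge|\sigma'|$. We call the step *descending* if $w'<w$, and *ascending* otherwise. Since $a+B-x'\in N_{[\epsilon,\infty)}(x')$,
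$$
e'\le|B-\ln(w'/w)|. \tag{3.5}
$$
Finally, let $m_k=(a_k-x_k)^+$. Put $o_k=m_k$ if $\sigma_k\ge0$, and $o_k=0$ otherwise. The number $o_k$ measures the overshoot of an ascending step.

**Lemma 3.3.** *A descending step satisfies $x'\le\max(\epsilon,a')$. Every step satisfies*
$$
o'\le\tfrac14\rho w'(\sigma')^+,\qquad (e')^2\le\rho^2w^2\big(b^2-(\sigma')^2\big)+(o')^2. \tag{3.6}
$$

*Proof.* Put $t=1-w/w'=\rho w\sigma'$ and $\ell=\ln(w'/w)=a'-a$. Then $B=t(1+\rho x'ww')$, and the second inequality reads $(e')^2\le B^2-t^2+(o')^2$.

**Case 1: the step is descending.** Here $o'=0$ and $B\le t\le\ell<0$, so (3.3) gives $x'\le\max(\epsilon,a')$. From $z'\ge0$ we get $|\sigma'|\le x'w'$. Hence $|t|\le\rho x'ww'$ and $|B|\ge|t|(1+|t|)$. As $|\ell|=\ln(1+|t|)\ge|t|/(1+|t|)$, it follows that $|B||\ell|\ge t^2$. By (3.5),
$$
(e')^2\le(|B|-|\ell|)^2\le|B|(|B|-|\ell|)\le B^2-t^2 .
$$

**Case 2: the step is ascending.** Here $0\le t\le\min(B,\ell)$. Differentiation shows that
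$$
\ln r-1+1/r\le(r-1)/4\qquad(r\ge1). \tag{3.7}
$$
Since $x'\ge a+B$, we obtain
$$
o'=m'\le\ell-t\le\tfrac14(w'/w-1)=\tfrac14\rho w'\sigma' .
$$
If $m'>0$, then $e'=o'$. If $m'=0$ and $x'=\epsilon$, then $e'=0$. If $m'=0$ and $x'>\epsilon$, then $e'=B-\ell\le B-t$, and $(B-t)^2\le B^2-t^2$. □

**Lemma 3.4.** *Suppose that $w_k\le W$ for all $k\ge k_0\ge2$, and let $\kappa=\rho W^2$. There are numbers $S_k$ such that, for $k\ge k_0$,*
$$
-\frac{\kappa\rho}{16}(\sigma_k^+)^2\le S_k\le C(e_k^2+\sigma_k^2), \tag{3.8}
$$
*where $C$ depends only on $\kappa$ and $\rho$, and*
$$
S_{k+1}-S_k+e_{k+1}^2\le
\begin{cases}\kappa\rho\,q_k^2,&\kappa<2,\\ \kappa^2\rho\,|q_k|\,|z_{k+1}-z_k|,&\kappa\ge2.\end{cases} \tag{3.9}
$$

*Proof.* We treat the two signs of the defect separately. Let $G(x,a)=2\int_\epsilon^x(t-a)^+\,dt$, and define the nonnegative quantities
$$
X_k=G(x_k,a_k)+\rho(\sigma_k^+)^2,\qquad Y_k=m_k^2-o_k^2+\rho(\sigma_k^-)^2 .
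$$
Let $\chi=1$ if $m>0$, and $\chi=0$ otherwise.

*Estimate for $X$.* We have $G(x',a')\le G(x',a)$. For an ascending step this holds because $a'\ge a$. For a descending step, Lemma 3.3 gives $G(x',a')=0$. We claim next that
$$
G(x',a)-G(x,a)\le2B^+(x'-x)-\chi(B^+)^2. \tag{3.10}
$$
By convexity, the left side is at most $2(x'-a)^+(x'-x)$. By (3.3), either $x'-a=B$, or $x'=\epsilon\le x$ and $x'-a\ge B$. This proves (3.10) when $\chi B^+=0$. If $\chi B^+>0$, then $a>x\ge\epsilon$ and $x'=a+B$. The left side is then $B^2$, while $x'-x\ge B$, so (3.10) holds again.

Now
$$
2B^+(x'-x)=2\rho b^+(q-b)\le\rho\big[(q^+)^2-(b^+)^2-(q^+-b^+)^2\big].
$$
Consequently,
$$
\begin{aligned}
&X'-X+\rho\big[(b^+)^2-((\sigma')^+)^2\big]\\
&\qquad\le\rho\big[(q^+)^2-(\sigma^+)^2\big]-\rho(q^+-b^+)^2-\chi(B^+)^2 .
\end{aligned} \tag{3.11}
$$

*Estimate for $Y$.* We have $(m')^2-(o')^2\le((a-x')^+)^2$. Indeed, the left side vanishes in an ascending step, and $a'<a$ in a descending step. Convexity and the same two alternatives in (3.3) give
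$$
((a-x')^+)^2-m^2\le-2B^-(x'-x)=-2\rho b^-(q-b)\le\rho\big[(q^-)^2-(b^-)^2\big].
$$
Therefore
$$
Y'-Y+\rho\big[(b^-)^2-((\sigma')^-)^2\big]\le\rho\big[(q^-)^2-(\sigma^-)^2\big]+o^2. \tag{3.12}
$$

**Case 1: $\kappa<2$.** Set $S_k=\kappa(X_k+Y_k)-o_k^2$. Multiply the sum of (3.11) and (3.12) by $\kappa$ and use (3.6). This gives
$$
S'-S+(e')^2\le\kappa\rho(q^2-\sigma^2)+(1+\kappa)o^2 .
$$
Since $o^2\le\kappa\rho\sigma^2/16$, inequality (3.9) follows.

**Case 2: $\kappa\ge2$.** Set $S_k=\frac{\kappa^2}2X_k+\kappa Y_k-o_k^2$, and note that $\kappa^2/2\ge\kappa$. Since $|q^\pm-\sigma^\pm|\le|z'-z|$,
$$
(q^\pm)^2-(\sigma^\pm)^2\le2q^\pm|z'-z|-(q^\pm-\sigma^\pm)^2 .
$$
Add (3.11) and (3.12) with weights $\kappa^2/2$ and $\kappa$, and use (3.6), to get
$$
S'-S+(e')^2\le\kappa^2\rho|q||z'-z|-\frac{\kappa^2}2Q+(1+\kappa)o^2,
$$
where $Q=\chi(B^+)^2+\rho(q^+-b^+)^2+\rho(q^+-\sigma^+)^2$. If $o=0$, we are done. If $o>0$, then $\chi=1$ and
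$$
4o\le\rho w\sigma^+=B^++\rho w(q^+-b^+)+\rho w(\sigma^+-q^+).
$$
The Cauchy-Schwarz inequality yields $16o^2\le(1+2\kappa)Q$. Since $(1+\kappa)(1+2\kappa)\le8\kappa^2$, inequality (3.9) follows.

In both cases, (3.8) is a consequence of (3.6), $G(x_k,a_k)\le e_k^2$ and $m_k\le e_k$. □

### 3.3. Upper bounds for the ratio variable

We keep the scalar notation. The following bounds hold at every pixel.

**Lemma 3.5.**

*(i) For all parameters, $\limsup w_k\le\bar M/\epsilon$.*

*(ii) For all parameters, $\liminf w_k\le W_0$.*

*(iii) If $\rho W_0^2<4$, then $\limsup w_k\le W_0$.*

*Proof.* (i) Let $W>\bar M/\epsilon$. If $w'\ge W$, then (3.4) gives $1/w'-1/w\ge\rho(\epsilon W-\bar M)>0$. Thus the sequence cannot enter $[W,\infty)$ from below, and cannot remain there forever.

(ii) The inequality $r\ln(r/r_0)\ge r-r_0$, with $r_0=e^{-f_{\min}}$, gives
$$
r(f_i+\ln r)\ge\bar M+r-W_0\qquad(r>0). \tag{3.13}
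$$
Suppose that $w_k\ge W>W_0$ for all large $k$. Then $b_k\le-(W-W_0)/(1+\rho w_k^2)$ by (3.3). Hence $w_k$ eventually decreases to a positive limit, and $b_k$ stays away from zero. On the other hand, (3.4) gives $\sigma_k\to0$, so $x_k=(z_k-\sigma_k)/w_k$ is bounded and $b_k\to0$. This is a contradiction.

(iii) Take $W>W_0$ with $\rho W^2\le4$. By (ii), it suffices to exclude a step with $w\le W<w'$. In such a step,
$$
0\le\frac1w-\frac1W\le\rho(z'-x'W),\qquad x'\ge a+B\ge a+1-\frac wW .
$$
Using (3.7), we find
$$
f_i+\ln W-x'\le\frac14\Big(\frac Ww-1\Big)\le\frac{\rho W^2}4\Big(\frac{z'}W-x'\Big)\le\frac{z'}W-x' .
$$
Thus $W(f_i+\ln W)\le\bar M$, contrary to (3.13). □

For larger penalties, we use the $u$-update to obtain a bound that does not involve $\epsilon$.

**Lemma 3.6.** *Let $\varphi$ be Lipschitz. There are $\alpha_1,W_1>0$, depending only on $\rho_1$, $M$, $\|f\|_\infty$, $\Lambda$, $h$, $\|H\|_1$ and $\|H\|_\infty$, such that $\limsup w_k\le W_1$ whenever $\alpha\le\alpha_1$.*

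*Proof.* All constants in this proof depend only on the listed quantities. Put
$$
\omega=e^{\|f\|_\infty},\qquad \bar z=\frac1{4\rho\omega},\qquad \epsilon_0=\frac{\bar z}{2\omega},\qquad \mu_k=\frac1{w_k}.
$$
If $\epsilon>\epsilon_0$, Lemma 3.5(i) gives the bound $\bar M/\epsilon_0$. We therefore assume $\epsilon\le\epsilon_0$, and also $\alpha\le1$. Note that $a_k\le0$ implies $w_k\le\omega$, and that $a_k>0$ implies $\mu_k<\omega$.

We first record two facts.

(F1) *If $a\le0$ and $z'\ge2\epsilon w$, then $\mu-\mu'\ge c_0z'$, where $c_0=\rho/[(2+\rho\omega^2)(1+\rho\omega\bar M)]$.*

Indeed, (3.3) gives $b\ge z'/(2+\rho\omega^2)>0$. Hence $x'w'\le\bar M$, and the claim follows from (3.4).

(F2) *If the step is descending and $a'\le0$, then $z'<\epsilon w'$ and $(\mu')^2-\mu^2\le2\rho\epsilon$.*

Indeed, $x'=\epsilon$ by Lemma 3.3, so $0<\mu'-\mu=\rho(\epsilon/\mu'-z')$.

*First, we bound $\mu_k$.* For $k\ge2$,
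$$
g^k=H^\top\big(1-1/w^k+\rho(Hu^k-s^k)\big)+L^\top(2d_2^k-d_2^{k-1}).
$$
The second term has maximum norm at most $3\Lambda$. By (3.4), the entries of the first bracket satisfy, at every pixel,
$$
1-2\mu_k\le1-\mu_k+\rho\sigma_k\le1+\rho\bar M-\mu_k. \tag{3.14}
$$
Choose $j$ with $H_{ij}\ge h$. Then $g_j^k\le(1+\rho\bar M)\|H\|_1+3\Lambda-h\mu_k$. Fix a constant $\mu_*\ge\max\{\omega,2\epsilon_0/(hM)\}$ such that $\mu_k\ge\mu_*$ implies $g_j^k\le-1$.

Consider a maximal run $l,l+1,\dots$ of indices, all at least $2$, on which $\mu_k\ge\mu_*$. Along this run $a_k\le0$, and the $u$-update gives
$$
z_{l+t}\ge hu_j^{l+t}\ge h\min(M,\alpha t).
$$
The run is finite, since otherwise (F1) would eventually decrease $\mu_k$ by at least $c_0hM$ at each step. Every run except possibly the first has $\mu_{l-1}<\mu_*$. For such a run, (F2) gives
$$
\mu_{l+t}^2\le\mu_*^2+2\rho\epsilon_0(t+1).
$$
If $\mu_{l+t}>\mu_{l+t-1}$, then (F2) also gives $h\min(M,\alpha t)<\epsilon_0/\mu_{l+t}\le hM/2$. Hence $t\le\epsilon_0/(h\alpha\mu_{l+t})$. So $\mu^2\le C+C/(\alpha\mu)$ after every increase within the run.

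It follows that $\mu_k\le C_1\alpha^{-1/3}$ at all pixels for large $k$. By (3.14) and the $u$-update,
$$
|z_{k+1}-z_k|\le C_2\alpha^{2/3}\qquad\text{for large }k .
$$

*Second, we show that $a_k\le0$ implies $z_{k+1}\le2\bar z$ for large $k$.* Let $T=\lceil C_1\alpha^{-1/3}/(c_0\bar z)\rceil$. Choose $\alpha_1\le1$ so that $(T+1)C_2\alpha^{2/3}\le\bar z$ for all $\alpha\le\alpha_1$.

Suppose that $k$ is large, $a_k\le0$ and $z_{k+1}>2\bar z$. Then $z_l\ge\bar z\ge2\epsilon\omega$ for $k-T\le l\le k$. If $a_l\le0$ for such an $l$, (F2) shows that the step into $l$ is ascending. Thus $a_{l-1}\le0$, and (F1) gives $\mu_{l-1}-\mu_l\ge c_0\bar z$. Backward induction from $l=k$ yields $\mu_{k-T}>c_0\bar zT\ge C_1\alpha^{-1/3}$, a contradiction.

*Finally, consider an ascending step with $k$ large.* If $a\le0$, then $\mu'\ge\mu-\rho z'\ge1/(2\omega)$. If $a>0$, then
$$
x'\ge a+B\ge a+\rho wx'(w'-w),
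$$
so $w'-w\le1/(\rho w)\le\omega/\rho$. In addition, $wa\le w'x'\le\bar M$, so $w\le W_0\le\omega+\bar M$ by (3.13).

In both cases $w'\le2\omega+\bar M+\omega/\rho$. This number exceeds $W_0$, so Lemma 3.5(ii) shows that it bounds $w_k$ for all large $k$. We take $W_1$ to be the larger of this number and $\bar M/\epsilon_0$. □

### 3.4. Convergence of the PBCA algorithm

**Theorem 3.1.** *Let Assumption 3.1 hold. Let $\{\xi^k\}$ be generated by Algorithm 2.1 with $\rho_1,\rho_2>0$, from any starting point with $w^0>0$. Suppose that one of the following conditions holds.*

*(A) With $\kappa=\rho_1\bar M^2/(\lambda_1\epsilon^2)$,*
$$
\alpha\big(\Theta(\kappa)\rho_1\|H\|^2+\rho_2\|L\|^2\big)<1 .
$$

*(B) The rule (2.3) holds and $\rho_1<2\lambda_1/W_0^2$.*

*(C) The function $\varphi$ is Lipschitz and $\alpha(K+\rho_2\|L\|^2)<1$. Here $K$ is a constant, constructed in the proof, that depends only on $\lambda_1$, $\lambda_2$, $\rho_1$, $M$, $\|f\|_\infty$, $\Lambda$, $h$, $\|H\|_1$ and $\|H\|_\infty$.*

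*(D) The hypotheses of Theorem 2.1 hold.*

*Then:*

*(i) The whole sequence converges to a KKT point $\xi^*$, and $(u^*,v^*)$ is a global minimizer of (2.1). In particular, $\inf_{i,k}w_i^k>0$.*

*(ii) The averages $\bar u^N=\frac1N\sum_{k=1}^Nu^k$ satisfy $\min_{v\in V}F(\bar u^N,v)-F^*=O(1/N)$ as $N\to\infty$.*

*(iii) Suppose in addition that $\varphi$ is piecewise linear-quadratic, or is a positive multiple of a sum of Huber functions of the Euclidean norms of the blocks of $y$. Then $\|\xi^k-\xi^*\|\le C\tau^k$ for some $C>0$ and $\tau\in(0,1)$. This covers anisotropic TV and both anisotropic and isotropic Huber-TV.*

*Proof.* In normalized variables, we define
$$
K=\max\{1/\alpha_1,\ \Theta(\rho_1W_1^2)\rho_1\|H\|_1\|H\|_\infty\}.
$$
Since $\|H\|^2\le\|H\|_1\|H\|_\infty$, each of the four conditions implies (2.3).

We first construct $\theta\in(0,1)$ and a sequence $\mathcal S_k$, bounded below, such that for large $k$
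$$
\mathcal S_{k+1}-\mathcal S_k+\|e^{k+1}\|^2\le2\theta D_k, \tag{3.15}
$$
$$
\mathcal S_k\le C(E_k+\Gamma_k+\|e^k\|^2). \tag{3.16}
$$
Here (3.16) holds with the same $C$ for all KKT points. The sequence will also satisfy $\mathcal S_k\to0$ whenever $e^k\to0$ and $\xi^k$ converges to a KKT point.

*Conditions (A)-(C).* The function $\Theta$ is right-continuous. Hence Lemma 3.5(i), Lemma 3.5(iii) and Lemma 3.6, respectively, provide $W$ such that $\|w^k\|_\infty\le W$ for large $k$ and
$$
\alpha\big(\Theta(\kappa)\rho_1\|H\|^2+\rho_2\|L\|^2\big)<1,\qquad\text{where now }\kappa=\rho_1W^2 .
$$
Let $\mathcal S_k$ be the sum over all pixels of the numbers $S_k$ from Lemma 3.4. All required properties other than (3.15) follow from (3.8) and $\sigma_k^+\le\bar M$.

If $\kappa<2$, then (3.15) holds with $\theta=\kappa/2$. If $\kappa\ge2$, the strict step size inequality gives $\theta<1$ such that
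$$
\|u^{k+1}-u^k\|_P^2\ge\frac{\kappa^4\rho_1}{16\theta^2}\|H(u^{k+1}-u^k)\|^2 .
$$
Hence $2\theta D_k\ge\kappa^2\rho_1\|Hu^{k+1}-s^k\|\,\|H(u^{k+1}-u^k)\|$. Now (3.15) follows from (3.9) and the Cauchy-Schwarz inequality.

*Condition (D).* The iterates are bounded and $w^k\ge c$. Thus (3.4) and (3.5) give $\|e^{k+1}\|\le C\|w^{k+1}-w^k\|$. By Theorem 2.1, the bounded sequence $\mathcal S_k=C_0(\mathcal L(\xi^k)-F^*)$ satisfies (3.15) for large enough $C_0$. It tends to zero if $\xi^k$ tends to a KKT point.

Convexity of $\Phi$ and $\varphi$, together with (2.4), gives
$$
\mathcal L(\xi^k)-F^*\le\langle H^\top d_1^k+L^\top d_2^k,u^k-u^*\rangle+\|e^k\|\|v^k-v^*\|+CE_k .
$$
The inner product is at most $CE_k-\langle\nu^*,u^k-u^*\rangle\le CE_k+\Gamma_k$. Also,
$$
\|v^k-v^*\|^2\le2\Gamma_k+\tfrac12\|e^k\|^2, \tag{3.17}
$$
which holds under all four conditions by the definition of $\Gamma_k$. This proves (3.16).

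Now choose $\beta\in(\frac12,\frac1{2\theta})$. Adding $\beta$ times (3.15) to (3.2), we obtain $\delta>0$ such that
$$
E_{k+1}+\beta\mathcal S_{k+1}+\delta\big(D_k+\|e^{k+1}\|^2+\Gamma_{k+1}\big)\le E_k+\beta\mathcal S_k \tag{3.18}
$$
for all large $k$ and all KKT points. In particular,
$$
\sum_{k\ge1}\big(D_k+\|e^k\|^2+\Gamma_k\big)<\infty. \tag{3.19}
$$

(i) By (3.2) and (3.19), $E_k$ converges for every KKT point. Since $\Gamma_k\to0$ and $e^k\to0$, the components $(v^k,w^k,d_1^k)$ converge to those of that KKT point. The remaining components are bounded because $E_k$ is bounded.

Take a limit point of $\{\xi^k\}$. Since $D_k\to0$, we can pass to the limit in (3.1) and (2.4), using the closed graphs of $N_U$ and $\partial\varphi$. The limit point therefore satisfies (2.2). With this point as $\xi^*$, the convergent sequence $E_k$ has a subsequence tending to zero. Hence $\xi^k\to\xi^*$.

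(ii) Let $\bar y^N$ be the average of $y^1,\dots,y^N$. The multiplier update gives
$$
L\bar u^N-\bar y^N=\frac{d_2^N-d_2^0}{\rho_2N}=O(1/N).
$$
By (3.17), (3.19) and boundedness, $\sum_k\|Hu^k-s^*\|^2<\infty$. Thus $\|H\bar u^N-s^*\|^2=O(1/N)$.

The function $\Phi(\cdot,v^*)$ is smooth near $s^*$, with gradient $d_1^*$ at $s^*$, and $\varphi$ is locally Lipschitz. Therefore
$$
\begin{aligned}
F(\bar u^N,v^*)-F^*&=\varphi(\bar y^N)-\varphi(y^*)-\langle d_2^*,\bar y^N-y^*\rangle-\langle\nu^*,\bar u^N-u^*\rangle+O(1/N)\\
&\le\frac1N\sum_{k=1}^N\Gamma_k+O(1/N).
\end{aligned}
$$
The second line uses Jensen's inequality, $\varphi(y^k)-\varphi(y^*)\le\langle d_2^k,y^k-y^*\rangle$ and $\langle\nu^k,u^k-u^*\rangle\ge0$. The claim follows from (3.19).

(iii) Let $\xi^*$ be the limit, and set
$$
R_k=D_k+\|e^k\|^2+\|v^k-v^*\|^2+\|w^k-w^*\|^2 .
$$
If $\varphi$ is piecewise linear-quadratic, let $\mathcal G$ be the graph of $\partial\varphi$. It is a finite union of polyhedra [11, Proposition 12.30].

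In the Huber case, $\nabla\varphi(y)$ has blocks $c_\varphi y_j/\max(\gamma,|y_j|)$ with $c_\varphi,\gamma>0$. In this case we add $\|d_2^k-d_2^*\|^2$ to $R_k$ and take
$$
\mathcal G=Y^*\times\{d_2^*\},\qquad Y^*=\{y:\nabla\varphi(y)=d_2^*\}.
$$
The set $Y^*$ is a product of points and half-lines. For large $k$, it contains the vector with blocks $\max(\gamma,|y_j^k|)\,d_{2,j}^*/c_\varphi$. In both cases, therefore, $\operatorname{dist}((y^k,d_2^k),\mathcal G)\le C\sqrt{R_k}$.

For $u\in U$ and $(y,d)\in\mathcal G$, define
$$
\mathcal T(u,y,d)=\big(N_U(u)+H^\top d_1^*+L^\top d\big)\times\{Hu-s^*\}\times\{Lu-y\},
$$
and let $\mathcal T$ be empty elsewhere. Its graph is a finite union of polyhedra. The point $(u^*,y^*,d_2^*)$ is a zero, and every zero, completed by $(v^*,w^*,d_1^*)$, is a KKT point.

Evaluate $\mathcal T$ at $u^{k+1}$ and a point of $\mathcal G$ nearest to $(y^k,d_2^k)$. By (3.1), the value contains an element of norm at most $C\sqrt{R_k}$. Since $R_k\to0$, Lemma 3.1 gives, for each large $k$, a KKT point $\tilde\xi$ of the above form with
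$$
\|\xi^k-\tilde\xi\|^2+\tilde E_k\le CR_k. \tag{3.20}
$$
Tildes indicate quantities computed with respect to $\tilde\xi$, and the constants do not depend on $k$.

By (3.2), (3.16) and (3.20),
$$
\tilde E_{k+1}+\beta\mathcal S_{k+1}\le C(R_k+R_{k+1}).
$$
Moreover, $R_j\le C(D_j+\|e^j\|^2+\tilde\Gamma_j)$. This follows from (3.17), the boundedness of $w^j$ and, in the Huber case, the cocoercivity of $\nabla\varphi$. Sum (3.18) for $\tilde\xi$ from $k+1$ onward and use $\mathcal S_j\to0$. The result is
$$
\sum_{j\ge k+2}R_j\le C(R_k+R_{k+1}).
$$
The tails $T_k=\sum_{j\ge k}R_j$ thus satisfy $T_{k+2}\le\frac C{1+C}T_k$ and decay geometrically.

Finally, (3.2) and (3.20) give $\tilde E_j\le CT_k$ for all $j\ge k$. Letting $j\to\infty$ yields $\|\xi^*-\tilde\xi\|^2\le CT_k$. With (3.20), we conclude that $\|\xi^k-\xi^*\|^2\le CT_k$. □

## 4. Parameter Discussion

Conditions (A) and (B) can be checked before the algorithm is run, and neither restricts $\rho_2$ except through the step size.

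As an illustration of (B), take $\lambda_1=23.4$ and $\lambda_2=88$, one of the PBCA+TV settings in [4, Table 4.1]. If $M=\|H\|_\infty=1$ and $f\ge-1/2$, then $W_0<1.41$. Thus (2.3) guarantees convergence with unsmoothed TV for every $\rho_1\le23$, every $\rho_2>0$ and every $\epsilon>0$. With the same weights and $\epsilon=10^{-5}$, Theorem 2.1 requires $\rho_1>1.2\times10^7/c^2$ and a smooth regularizer. The threshold in (B) does become small when $\lambda_1/\lambda_2$ is large, especially if $f$ has negative entries.

For TV and Huber-TV with forward differences on a two-dimensional grid, $\Lambda\le4$. For a fixed nonnegative convolution kernel with periodic boundary conditions, $h$, $\|H\|_1$ and $\|H\|_\infty$ do not depend on the image size. The step size in (C) can then be chosen independently of the image size, the starting point and $\epsilon$. In contrast, Theorem 2.1 forces $\alpha=O(\epsilon c^2)$.

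The result has several limitations.

- The step sizes in (A) and (C) can be very small. We do not claim that $\Theta$ or $K$ is optimal, and we do not settle whether (2.3) alone suffices for all penalties.
- The values $\rho_1=300$, $\rho_2=80$, $\alpha=0.003$ used in the experiments of [4] violate (2.3) when $\|L\|^2\approx8$. Neither theorem covers them.
- The constants in the rates may depend on the problem and on the run.
- For unsmoothed isotropic TV, we prove convergence and the ergodic rate, but no linear rate.

## 5. Conclusions

The error made by updating $v$ and $w$ separately in PBCA can be controlled by an upper bound on $w^k$, and such a bound holds a priori. For finite convex regularizers and nonnegative blur matrices without zero rows, this gives convergence to a global minimizer for all positive penalties under a step size condition. The original step size rule is enough when the first penalty is below an explicit threshold. Neither smoothing nor an assumed lower bound on $w^k$ is needed. Under the same parameter conditions, the convergence is R-linear for anisotropic TV and Huber-TV.
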